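\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}

\title{Max-Type Arguments for Temporal Difference Learning: A Short Proof of the Guo--Hu Stepsize Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning is a basic tool for policy evaluation in reinforcement learning. Guo and Hu found an explicit range of stepsizes for which TD(0) with linear function approximation is mean square stable and its mean square error converges exponentially to a stationary value. Their proof relies on the stability and moment theory of Markov jump linear systems. In this paper, we give a short, self-contained proof that uses none of this theory. On polynomials of degree at most two, the additive term of the recursion does not affect the eigenvalues of the Markov operator. A single inequality, evaluated where an eigenfunction is largest, then bounds all eigenvalues not inherited from the underlying chain. We also show that one of the two stepsize restrictions in the original theorem can be deleted.
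\end{abstract}

\section{Introduction}

Many iterative algorithms can be read as dynamical systems and certified by Lyapunov inequalities. This viewpoint is well established in optimization \cite{Lessard}, and it has been carried over to reinforcement learning (RL). Temporal difference (TD) learning has been treated as a Markov jump linear system (MJLS) \cite{HuSyed}, and $Q$-learning as a switching system \cite{LeeHe}. Guo and Hu \cite{GuoHu} used linear programs (LPs) and semidefinite programs (SDPs) to study value computation (VC), value iteration (VI), and TD(0). For VC and VI they recover the classical rates. Their new result, \cite[Theorem~3]{GuoHu}, is an explicit stepsize bound under which TD(0) is mean square stable and its mean square error converges exponentially.

The proof in \cite{GuoHu} constructs a feasible point of an SDP and obtains the rest from \cite{Costa,HuSyed}. Written out, the cited part has four steps. The SDP gives Schur stability of a second-moment operator. Stability of a first-moment operator is deduced from this. Coupled recursions for the two moments are derived and vectorized. Finally, these recursions are analyzed as a linear system with an exponentially convergent input. The same moment recursions are used in \cite{GuoHu2}, and the second-moment operator remains the main tool in recent work on switching affine recursions \cite{Tai}.

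In this paper, we replace these four steps by one eigenvalue estimate for the Markov operator acting on polynomials. The estimate is the max-type argument that proves convergence of VC, and it handles linear and quadratic polynomials in the same line. We need no moment recursions, Kronecker products, or input-response bounds. The resulting theorem contains \cite[Theorem~3]{GuoHu} with its exact constants, and its stepsize range can be strictly larger.

Several ingredients come from earlier work. The feasible point and its expansion in the stepsize are due to \cite{GuoHu}, and are an instance of the perturbed Lyapunov function method \cite{KushnerYin}. Computing moments through an invariant space of polynomials is the idea behind polynomial processes \cite{Cuchiero}. The triangular structure we use is dual to that of the moment recursions in \cite{Costa,HuSyed}. Weighted maximum bounds are classical for positive systems \cite{Rantzer}, as is the use of Jensen's inequality on a drift condition \cite{MeynTweedie}. Our contribution is the short proof that combines them, and the removal of one stepsize restriction.

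Other analyses of TD learning prove different statements. The drift argument in \cite{SrikantYing} and the simpler induction in \cite{Mitra} bound the mean square error from above, but do not show that it has a limit. Convergence to stationarity is proved by coupling in \cite{Huo}, and by block contraction and a pullback construction in \cite{Zeng}. These works impose their own stepsize conditions, based on mixing estimates, and do not address the range in \cite{GuoHu}.

\section{Preliminaries and Problem Formulation}

\subsection{Notation and Standard Facts}

Inequalities between vectors are entrywise. For symmetric matrices, $\succ$ and $\succeq$ refer to the semidefinite order, and $\lmin$ is the least eigenvalue. Besides the Jordan form, the proof of the main theorem uses two textbook facts.
\begin{itemize}
\item \emph{Perron--Frobenius.} An irreducible aperiodic stochastic matrix has $1$ as an algebraically simple eigenvalue, and its other eigenvalues have modulus less than $1$. Its stationary distribution is unique and positive.
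\item \emph{Lyapunov.} If $A$ is Hurwitz, then $A^\tp G+GA=-I$ has a unique solution $G$, and $G\succ0$.
\end{itemize}

\subsection{Value-Based Methods}

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$. A policy $\pi$ has a transition matrix $P_\pi$, a reward vector $R_\pi$, and a Bellman map $T_\pi(J)=\gamma P_\pi J+R_\pi$ with fixed point $J_\pi$. VC iterates $T_\pi$. VI iterates the entrywise maximum $T=\max_\pi T_\pi$, whose fixed point is $J^*$.

TD(0) uses a trajectory $\{s_k\}$ of $P_\pi$, features $\phi(s)\in\R^d$, and a stepsize $\alpha>0$. Label the possible transitions by $\mathcal N=\{1,\ldots,N\}$, and let the mode $z_k$ be the label of $(s_k,s_{k+1})$. Then $\{z_k\}$ is a Markov chain, with transition matrix $P=(p_{ij})$. The update is
\begin{align*}
\theta_{k+1}&=\theta_k+\alpha\big(A_{z_k}\theta_k+\phi(s_k)R_\pi(s_k)\big),\\
A_{z_k}&=\phi(s_k)\big(\gamma\phi(s_{k+1})-\phi(s_k)\big)^\tp .
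\end{align*}
Let $\theta_\pi$ solve the projected Bellman equation, and put $b_{z_k}=A_{z_k}\theta_\pi+\phi(s_k)R_\pi(s_k)$. The error $\zeta_k=\theta_k-\theta_\pi$ obeys
\begin{equation}\label{eq:mjls}
\zeta_{k+1}=H_{z_k}\zeta_k+\alpha b_{z_k},\qquad H_i=I+\alpha A_i .
\end{equation}
Our arguments apply to arbitrary $A_i\in\R^{d\times d}$ and $b_i\in\R^d$. The law of $(z_0,\zeta_0)$ is arbitrary, subject to $\E\norm{\zeta_0}^2<\infty$. As usual, $\zeta_0$ is independent of the later modes given $z_0$, so that $(z_k,\zeta_k)$ is a Markov chain.

\subsection{Main Objective: A Direct Proof of the Stepsize Bound}

Following \cite{Costa}, we call \eqref{eq:mjls} \emph{mean square stable} (MSS) if $\E\zeta_k$ and $\E\zeta_k\zeta_k^\tp$ converge to limits that do not depend on the initial condition. The limit of $\E\norm{\zeta_k}^2$ is its \emph{stationary value}. Our goal is to prove MSS, with exponential convergence, on the whole stepsize range of \cite{GuoHu}. Table~\ref{tab:compare} compares the two proofs.

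\begin{table*}[t]
\caption{Ingredients of the Two Proofs}
\label{tab:compare}
\centering
\begin{tabular}{l|l|l}
\hline
Task & Route taken in \cite{GuoHu} and its references & This paper\\
\hline
Second moments & SDP criterion for MSS \cite{Costa} & Eq.~\eqref{eq:key} with $m=2$\\
First moments & Comparison of moment operators \cite[Prop.~3.6]{Costa} & Eq.~\eqref{eq:key} with $m=1$\\
Additive term & Coupled moment recursions \cite[Prop.~3.35]{Costa} & Does not affect the eigenvalues\\
Exponential rate & Response to a convergent input \cite[Prop.~3, Cor.~2]{HuSyed} & Powers of one matrix\\
Positivity of the SDP solution & A second stepsize restriction & Automatic\\
\hline
\end{tabular}
\end{table*}

\section{Max-Type Analysis of Value-Based Methods}

Sections~\ref{sec:test} and~\ref{sec:td} contain the entire proof of the main theorem. Section~\ref{sec:vc} serves as motivation, and records the standard arguments for the other two theorems of \cite{GuoHu}.

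\subsection{Max-Type Bounds for VC and VI}
\label{sec:vc}

The VC error $e_k=J_k-J_\pi$ satisfies $e_{k+1}=\gamma P_\pi e_k$. Let $\omega$ be a stationary distribution of $P_\pi$. Every row of $P_\pi$ takes an average, so
\begin{gather*}
\norm{P_\pi e}_\infty\le\norm{e}_\infty,\qquad \omega^\tp P_\pi e=\omega^\tp e,\\
\omega^\tp(P_\pi e)^2\le\omega^\tp P_\pi(e^2)=\omega^\tp e^2,
\end{gather*}
with squares taken entrywise. Thus $\norm{e_k}_\infty$, $|\omega^\tp e_k|$, and $e_k^\tp\diag(\omega)e_k$ contract by the factors $\gamma$, $\gamma$, and $\gamma^2$. This is \cite[Theorem~1]{GuoHu}, where $\omega>0$ is tacitly assumed.

For VI, put $e_k=J_k-J^*$, and let $\sigma_k$ and $\pi^*$ be greedy policies for $J_k$ and $J^*$. Since $T(J_k)\ge T_{\pi^*}(J_k)$ and $T(J^*)\ge T_{\sigma_k}(J^*)$, we have $\gamma P_{\pi^*}e_k\le e_{k+1}\le\gamma P_{\sigma_k}e_k$. Nonnegative matrices preserve order, and hence
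\[
\gamma^kP_{\pi^*}^k e_0\le e_k\le\gamma^kP_{\sigma_{k-1}}\cdots P_{\sigma_0}e_0 .
\]
This is \cite[Theorem~2]{GuoHu}, and it gives $\norm{e_k}_\infty\le\gamma^k\norm{e_0}_\infty$.

Both $\ell_\infty$ bounds are instances of an LP test: a nonnegative matrix $L$ with $L\xi<\xi$ for some $\xi>0$ contracts the norm $\max_i|e(i)|/\xi(i)$. The matrices $H_i$ of TD(0) need not be nonnegative. Conditional expectation is a positive operator, however, so the same argument works for functions of $(z_k,\zeta_k)$.

\subsection{A Max-Type Proof of Moment Convergence}
\label{sec:test}

Let $\F$ be the finite-dimensional space of functions $f:\mathcal N\times\R^d\to\mathbb C$ such that each $f(i,\cdot)$ is a polynomial of degree at most two.

\begin{proposition}\label{prop:test}
Let $P$ be irreducible and aperiodic. Suppose that matrices $G_i\succ0$ satisfy
\begin{equation}\label{eq:sdp}
H_i^\tp\Big(\sum_j p_{ij}G_j\Big)H_i\prec G_i,\qquad i\in\mathcal N .
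\end{equation}
Then there is $r\in(0,1)$ with the following property. For each $f\in\F$ there are constants $f_\infty$ and $C$, independent of the initial condition, such that for all $k$,
\begin{equation}\label{eq:conv}
|\E f(z_k,\zeta_k)-f_\infty|\le Cr^k\big(1+\E\norm{\zeta_0}^2\big).
\end{equation}
\end{proposition}

\begin{proof}
By the Markov property, $\E f(z_k,\zeta_k)=\E(K^kf)(z_0,\zeta_0)$, where
\[
(Kf)(i,x)=\sum_jp_{ij}\,f(j,H_ix+\alpha b_i).
\]
Write $\F=\F_0\oplus\F_1\oplus\F_2$, with $\F_m$ homogeneous of degree $m$ in $x$. Translation by $\alpha b_i$ only adds terms of lower degree. So $K$ is block triangular on $\F$, with diagonal blocks
\[
(L_mg)(i,x)=\sum_jp_{ij}\,g(j,H_ix),\qquad g\in\F_m .
\]

Let $m\in\{1,2\}$ and $L_mg=\lambda g$ with $g\ne0$. Put $V(i,x)=x^\tp G_ix$. Scale $g$ so that the maximum of $|g|$ on the compact set $\{V=1\}$ is $1$, and let $(i,x)$ attain it. By homogeneity, $|g|\le V^{m/2}$ everywhere. Concavity of $t\mapsto t^{m/2}$ and \eqref{eq:sdp} give
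\begin{equation}\label{eq:key}
\begin{split}
|\lambda|=|(L_mg)(i,x)|&\le\sum_jp_{ij}V(j,H_ix)^{m/2}\\
&\le\Big(\sum_jp_{ij}V(j,H_ix)\Big)^{m/2}<1 .
\end{split}
\end{equation}

The remaining block is $L_0=P$. Hence $1$ is an algebraically simple eigenvalue of $K$, with the constants as eigenfunctions, and all other eigenvalues have modulus less than some $r<1$. By the Jordan form, there is a constant $f_\infty$ such that the coefficients of $K^kf-f_\infty$ are $O(r^k)$. Thus $|(K^kf)(i,x)-f_\infty|\le Cr^k(1+\norm{x}^2)$ for all $(i,x)$. Taking expectations proves \eqref{eq:conv}.
\end{proof}

In the language of Section~\ref{sec:vc}, the SDP \eqref{eq:sdp} implies that $\xi=V^{m/2}$ passes the LP test for both $m=1$ and $m=2$.

\subsection{Stepsize Bound for TD(0) with Linear Function Approximation}
\label{sec:td}

It remains to solve \eqref{eq:sdp}. We use the hypothesis of \cite{GuoHu} without its condition $\sum_ip_i^\infty b_i=0$, which we do not need.

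\begin{assumption}\label{ass}
The matrix $P$ is irreducible and aperiodic, with stationary distribution $p^\infty$, and $\bar A=\sum_ip_i^\infty A_i$ is Hurwitz.
\end{assumption}

Let $\bar G\succ0$ solve $\bar A^\tp\bar G+\bar G\bar A=-I$, and set
\[
c_i=\frac{1}{Np_i^\infty},\qquad X_i=A_i^\tp\bar G+\bar GA_i+c_iI .
\]

\begin{lemma}\label{lem:poisson}
Under Assumption~\ref{ass}, the equations
\begin{equation}\label{eq:poisson}
\tilde G_i-\sum_jp_{ij}\tilde G_j=X_i,\qquad i\in\mathcal N,
\end{equation}
have a unique solution with $\tilde G_N=0$. It consists of symmetric matrices. Moreover, the equation for $i=N$ follows from the others.
\end{lemma}

\begin{proof}
The kernel of $I-P$ consists of the constant vectors, so its range consists of the vectors with $p^\infty$-mean zero. Since $\sum_ip_i^\infty X_i=-I+I=0$, existence and uniqueness follow entry by entry. Transposing a solution gives a solution, which proves symmetry. Finally, the $p^\infty$-weighted sum of the equations reads $0=0$, and $p_N^\infty>0$.
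\end{proof}

By the last assertion, these $\tilde G_i$ are the matrices that \cite{GuoHu} defines through the first $N-1$ equations. The other constants of \cite{GuoHu} are as follows. With $S_i=\sum_jp_{ij}\tilde G_j$, let
\[
M_i=-A_i^\tp\bar GA_i-A_i^\tp S_i-S_iA_i,\qquad \tilde M_i=-A_i^\tp S_iA_i .
\]
Write $\mu_i=\lmin(M_i)$ and $\tilde\mu_i=\lmin(\tilde M_i)$, and define
\[
\bar\alpha_i=
\begin{cases}
\dfrac{-\mu_i-\sqrt{\mu_i^2-4c_i\tilde\mu_i}}{2\tilde\mu_i}, & \tilde\mu_i<0,\\[2mm]
c_i/|\mu_i|, & \tilde\mu_i\ge0>\mu_i,\\
+\infty, & \text{otherwise}.
\end{cases}
\]
In every case, $\bar\alpha_i$ is the first positive zero of
\[
q_i(t)=c_i+\mu_it+\min\{\tilde\mu_i,0\}\,t^2,
\]
or $+\infty$ if there is none. Since $c_i>0$, we have $q_i>0$ on $[0,\bar\alpha_i)$. Finally, let $\beta_i=+\infty$ if $\tilde G_i\succeq0$, and $\beta_i=\lmin(\bar G)/|\lmin(\tilde G_i)|$ otherwise.

Theorem~3 of \cite{GuoHu} asserts MSS and exponential convergence of the mean square error for $0<\alpha<\min_i\{\bar\alpha_i,\beta_i\}$. It is therefore contained in the next result.

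\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0<\alpha<\min_i\bar\alpha_i$. Then the TD(0) recursion \eqref{eq:mjls} is MSS. Moreover, there are constants $\delta_\infty$, $C$, and $r\in(0,1)$ such that, for every initial condition and every $k$,
\[
\big|\E\norm{\theta_k-\theta_\pi}^2-\delta_\infty\big|\le Cr^k\big(1+\E\norm{\theta_0-\theta_\pi}^2\big).
\]
\end{theorem}

\begin{proof}
Put $G_i(t)=\bar G+t\tilde G_i$, so that $\sum_jp_{ij}G_j(t)=\bar G+tS_i$. For $0<t\le\alpha$, expanding and using \eqref{eq:poisson} gives
\begin{equation}\label{eq:expand}
\begin{split}
&G_i(t)-(I+tA_i)^\tp\Big(\sum_jp_{ij}G_j(t)\Big)(I+tA_i)\\
&\qquad=t\big(c_iI+tM_i+t^2\tilde M_i\big)\succeq t\,q_i(t)I\succ0 .
\end{split}
\end{equation}
The function $h(t)=\min_i\lmin(G_i(t))$ is continuous, and $h(0)>0$. It has no zero in $(0,\alpha]$, because if all $G_j(t)\succeq0$, then \eqref{eq:expand} makes all $G_i(t)\succ0$. Hence the matrices $G_i(\alpha)$ are positive definite, and they satisfy \eqref{eq:sdp}. Apply Proposition~\ref{prop:test} to the entries of $x$ and $xx^\tp$, and to $\norm{x}^2$.
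\end{proof}

We close with two comments, neither of which is needed for the proof.

First, the theorem also covers the other usual readings of its conclusion. If MSS is defined by decay of the unforced system, take all $b_i=0$. The initial condition $\zeta_0=0$ then shows that $\delta_\infty=0$. For general $b_i$, the number $\delta_\infty$ is the mean square error under an invariant law. Indeed, $(z_k,\zeta_k)$ is a Feller chain with bounded second moments, so the time averages of its laws have a weak limit point. This limit is invariant and has a finite second moment. Using it as the initial law in \eqref{eq:conv} identifies $\delta_\infty$.

Second, deleting the $\beta_i$ can enlarge the stepsize range. Take two states, all entries of $P_\pi$ equal to $1/2$, and features $\phi(1)=(1,0)^\tp$ and $\phi(2)=(0,1/3)^\tp$. Give the label $N=4$ to the transition $(1,1)$. At $\gamma=0$ we have $c_i=1$ and $\bar G=\diag(1,9)$. With $D=\diag(1,-1)$, the remaining data are
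\[
\begin{array}{c|cccc}
(s_k,s_{k+1})&(1,1)&(1,2)&(2,1)&(2,2)\\ \hline
\tilde G_i&0&2D&2D&4D\\
S_i&D&3D&D&3D\\
\bar\alpha_i&1&1/\sqrt3&3&9/7\\
\beta_i&+\infty&1/2&1/2&1/4
\end{array}
\]
The threshold in \cite{GuoHu} is $1/4$, while that of Theorem~\ref{thm:main} is $1/\sqrt3$. Both depend continuously on $\gamma$, so the gap persists for small $\gamma>0$.

\section{Conclusion and Future Work}

We have proved the Guo--Hu stepsize theorem, with one restriction removed, from the expansion \eqref{eq:expand} and the max-type inequality \eqref{eq:key}. The positivity argument behind VC and VI thus covers TD(0) as well. The Markov operator is block triangular on polynomials of any degree, and it would be interesting to find equally explicit stepsize ranges for higher moments.

\begin{thebibliography}{99}

\bibitem{Lessard}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM Journal on Optimization}, vol.~26, no.~1, pp.~57--95, 2016.

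\bibitem{HuSyed}
B.~Hu and U.~A. Syed, ``Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{LeeHe}
D.~Lee and N.~He, ``A unified switching system perspective and convergence analysis of Q-learning algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{GuoHu}
X.~Guo and B.~Hu, ``Convex programs and Lyapunov functions for reinforcement learning: A unified perspective on the analysis of value-based methods,'' arXiv:2202.06922, 2022.

\bibitem{Costa}
O.~Costa, M.~Fragoso, and R.~Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2006.

\bibitem{GuoHu2}
X.~Guo and B.~Hu, ``Exact formulas for finite-time estimation errors of decentralized temporal difference learning with linear function approximation,'' arXiv:2204.09801, 2022.

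\bibitem{Tai}
W.~Tai, ``Spectral characterisation of covariance existence in Markov-switching affine recurrences,'' arXiv:2607.09994, 2026.

\bibitem{KushnerYin}
H.~Kushner and G.~Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd~ed. Springer, 2003.

\bibitem{Cuchiero}
C.~Cuchiero, M.~Keller-Ressel, and J.~Teichmann, ``Polynomial processes and their applications to mathematical finance,'' \emph{Finance and Stochastics}, vol.~16, no.~4, pp.~711--740, 2012.

\bibitem{Rantzer}
A.~Rantzer, ``Distributed control of positive systems,'' in \emph{IEEE Conference on Decision and Control and European Control Conference}, 2011, pp.~6608--6611.

\bibitem{MeynTweedie}
S.~Meyn and R.~Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge University Press, 2009.

\bibitem{SrikantYing}
R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{Conference on Learning Theory}, 2019, pp.~2803--2830.

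\bibitem{Mitra}
A.~Mitra, ``A simple finite-time analysis of TD learning with linear function approximation,'' arXiv:2403.02476, 2024.

\bibitem{Huo}
D.~Huo, Y.~Chen, and Q.~Xie, ``Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes,'' arXiv:2210.00953, 2022.

\bibitem{Zeng}
M.~Zeng, Y.~Zhang, and X.~Shao, ``Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling,'' arXiv:2608.10896, 2026.

\end{thebibliography}
\end{document}
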